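# WALKING LAZILY, BUT DISCARDING NOTHING: ONLINE DISCREPANCY MINIMIZATION WITH A BUFFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online discrepancy minimization when a vector may wait in a buffer before it is signed. Lazy Metropolis walks control the running sum by discarding a fraction of their input. We show, in every norm, that discarding can be replaced by postponing. Suppose that a Metropolis walk confined to a ball of radius $r$ in $\mathbb R^d$ accepts each possible input with probability at least $a$. Then a deterministic online algorithm has discrepancy at most $(2+\varepsilon)r$ forever, with at most $O(a^{-1}d^2\log(2d/\varepsilon))$ vectors waiting. Conversely, for a compact input set, even offline schedules with buffer $B$ and discrepancy $r$ on all sequences yield a walk of radius $(1+\varepsilon)r$ with $a=\Omega((B+1)^{-2})$. Acceptance probabilities therefore determine the tradeoff between buffer and discrepancy, up to a polynomial in the buffer and dimension and a factor $2+\varepsilon$ in discrepancy. For inputs with $\|v_t\|_2\le1$, a polynomial buffer gives $\ell_\infty$ discrepancy $1+\varepsilon$, and the constant $1$ is optimal. For the same inputs and every norm with an irreducible group of orthogonal symmetries, the buffer can also be emptied when the input ends: all vectors are signed with discrepancy $O(r)$ whenever $a\ge1/2$. Our algorithms use exhaustive search, and we make no claim of computational efficiency.

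## 1 INTRODUCTION

Discrepancy minimization asks for signs that keep the partial sums of a sequence of vectors small. In the usual online model, each vector is signed as soon as it arrives. We allow the algorithm to postpone a bounded number of these decisions.

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with closed unit ball $K$, and a set $V\subset\mathbb R^d$ of possible inputs. At time $t$, a vector $v_t\in V$ enters a buffer. The algorithm may then *release* any number of buffered vectors, one at a time, adding each to the running sum with an irrevocable sign. It has *buffer $B$* if at most $B$ vectors remain at the end of every time step. Its *discrepancy* is the supremum of the norm of the running sum, measured after every individual release. An *offline schedule* obeys the same rules but may depend on the whole sequence.

The case $B=0$ goes back to Spencer (1977). For $\|v_t\|_2\le1$ and the $\ell_\infty$ norm, an adaptive adversary forces discrepancy $\Omega(\sqrt T)$ in $T$ steps when $d\ge2$. Against an oblivious adversary, Alweiss et al. (2021) obtained a logarithmic bound. Kulkarni et al. (2024) identified the optimal order $\sqrt{\log T}$, which Aden-Ali (2026) attained in linear time. The final sum can be made $O(1)$ offline (Guo et al., 2026; Karingula & Lovett, 2026), but the prefix sums in a prescribed order cannot (Kintali, 2026).

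A second line of work permits zero coefficients. Liu et al. (2022) use them to preserve a Gaussian distribution. Anonymous (2026), the starting point of this paper, applies a Metropolis correction to a logistic proposal and studies the tradeoff between discrepancy and rejections. Smirnov & Vershynin (2026) use compactly supported targets and obtain bounds independent of $T$. At a fixed scale, each of these walks can discard a number of vectors proportional to $T$.

The closest result on postponement is the linear-dependence argument of Bárány & Grinberg (1981). In our terminology, it gives discrepancy $O(d)$ with buffer $d$ whenever $V\subseteq K$. Offline and with unrestricted reordering, Banaszczyk (2012) signed all vectors with Euclidean discrepancy $O(\sqrt d)$, and OpenAI (2026) removed the reordering from that result. Related online models allow signs to be revised (Gupta et al., 2022) or use buffers for fair division (Amanatidis et al., 2026).

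Our results are expressed through one quantity. For a probability density $\rho$, put
$$\operatorname{acc}(\rho,v):=\int\min\{\rho(x),\rho(x+v)\}\,dx .$$
This is the stationary acceptance probability of the Metropolis walk with target $\rho$ and a fair proposal $\pm v$. A state-dependent sign proposal, such as the logistic one, can at most double it.

We use the walk only in the analysis. If it accepts often, then it has many trajectories, and two of them end close together. Their difference is a partial signing that stays bounded and almost returns to the origin. Precisely, an *$(r,\eta)$-loop* in $v_1,\dots,v_N$ is a nonzero $\chi\in\{-1,0,1\}^N$ such that
$$\max_{k\le N}\Big\|\sum_{i\le k}\chi_iv_i\Big\|\le2r,\qquad\Big\|\sum_{i\le N}\chi_iv_i\Big\|\le\eta r .$$
The algorithm collects loops and balances their small sums by the Bárány–Grinberg rule.

**Algorithm 1** LOOPBALANCE$(r,\eta,N)$

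> Start with an empty pool of vectors and an empty list of loops.
>
> **for** $t=1,2,\dots$ **do**
> 1. Append $v_t$ to the pool.
> 2. If the pool has $N$ vectors, find an $(r,\eta)$-loop $\chi$ in it. Move the vectors in its support to a new list entry $j$, with sum $s_j=\sum_i\chi_iv_i$ and coefficient $z_j=0$.
> 3. If the list has $d+1$ entries, move $z$ along a linear dependence among the $s_j$ until some $|z_j|$ first equals $1$. Release the vectors of that entry in order, with signs $z_j\chi_i$, and delete the entry.

**Theorem 1.1.** *Let $r>0$ and $a,\varepsilon\in(0,1]$. Suppose that a density $\rho$ vanishing outside $rK$ satisfies $\operatorname{acc}(\rho,v)\ge a$ for all $v\in V$. For suitable $\eta$ and $N$, Algorithm 1 has discrepancy at most $(2+\varepsilon)r$ and buffer $O(a^{-1}d^2\log(2d/\varepsilon))$ on every finite or infinite sequence in $V$. If the length is at most a known $T$, a variant has the same discrepancy bound and buffer $O(a^{-1}d\log(2T/\varepsilon))$.*

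The algorithm is deterministic, so the input may be chosen adaptively. The converse holds even offline.

**Theorem 1.2.** *Let $V$ be compact, $r>0$ and $\varepsilon\in(0,1]$. Suppose that every finite sequence in $V$ has an offline schedule with buffer $B$ and discrepancy at most $r$. Then some density $\rho$ vanishing outside $(1+\varepsilon)rK$ satisfies*
$$\operatorname{acc}(\rho,v)\ge\frac1{9(B+1)^2}\qquad\text{for all }v\in V.$$
*Consequently, a deterministic online algorithm achieves discrepancy $(2+\varepsilon)r$ with buffer $O((B+1)^2d^2\log(2d/\varepsilon))$.*

Taking $B=0$, a buffer of size $O(d^2\log(2d/\varepsilon))$ brings online discrepancy within a factor $2+\varepsilon$ of the worst-case offline prefix discrepancy, in every norm. Explicit targets give the following bounds.

**Corollary 1.3.**

*(a) For $\|v_t\|_2\le1$ and $\varepsilon\in(0,1]$, a deterministic online algorithm with buffer $O(\varepsilon^{-6}d^2\log(2d/\varepsilon))$ has $\ell_\infty$ discrepancy at most $1+\varepsilon$ forever. No finite buffer achieves less than $1$.*

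*(b) Let $V=K$ be the Euclidean ball or the cube, and let $B\ge Cd^3$ for a sufficiently large absolute constant $C$. The optimal worst-case discrepancy with buffer $B$, over all horizons, is $\Theta(1+\sqrt{d/\log B})$, both online and offline.*

These results may leave some vectors waiting. Under a symmetry assumption, none need be left.

**Theorem 1.4.** *Suppose that the orthogonal symmetries of $K$ act irreducibly on $\mathbb R^d$. Suppose also that a density $\rho_0$ vanishing outside $rK$ satisfies $\operatorname{acc}(\rho_0,v)\ge1/2$ whenever $\|v\|_2\le1$. Then there is a deterministic online algorithm for inputs $\|v_t\|_2\le1$, with buffer $O(d^2\log(2d))$, that empties its buffer when told that the input has ended. Its discrepancy, including the final releases, is at most $Cr$ for an absolute constant $C$.*

The symmetry assumption covers the $\ell_p$ norms, the Schatten norms, and $\ell_q$-sums of copies of one such space. For $\ell_\infty$ one may take $r=\pi$, so every vector is signed and the discrepancy is an absolute constant.

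Section 2 proves Theorem 1.1. Section 3 proves Theorem 1.2 and Corollary 1.3. Section 4 and Appendix A prove Theorem 1.4.

## 2 ANALYSIS

### 2.1 PRELIMINARIES

We write $|x|$ for the Euclidean norm, $B_2$ for its unit ball, and $e_k$ for a standard basis vector. The letter $C$ denotes absolute constants, and $\preceq$ is the positive semidefinite order.

The quantity $1-\operatorname{acc}(\rho,v)$ is the total variation distance between $\rho$ and its translate by $v$. The function $\operatorname{acc}$ is concave in $\rho$, and even and continuous in $v$. For the affinity $\operatorname{aff}(\rho,v):=\int\sqrt{\rho(x)\rho(x+v)}\,dx$, Cauchy–Schwarz gives
$$\operatorname{acc}(\rho,v)\le\operatorname{aff}(\rho,v)\le\sqrt{2\operatorname{acc}(\rho,v)}.\tag1$$

The Fisher information matrix is $\mathcal I(\rho):=4\int\nabla\sqrt\rho\,(\nabla\sqrt\rho)^\top$. It does not increase under convolution. As in Smirnov & Vershynin (2026), integration along a segment gives
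$$1-\operatorname{acc}(\rho,v)\le\tfrac12\int|\partial_v\rho|\le\tfrac12\sqrt{v^\top\mathcal I(\rho)v}.\tag2$$
The *cosine density* $\prod_jr^{-1}\cos^2(\pi x_j/2r)$ on $[-r,r]^d$ has $\mathcal I=(\pi/r)^2I$.

### 2.2 FROM ACCEPTED STEPS TO LOOPS

We apply the pigeonhole principle behind partial coloring (Beck, 1981) to the trajectories of a lazy walk.

**Lemma 2.1.** *Let $\rho$ vanish outside $rK$, and let $\operatorname{acc}(\rho,v_i)\ge a$ for $i\le N$. If $aN>d\log_2(1+2/\eta)$, then $v_1,\dots,v_N$ contain an $(r,\eta)$-loop.*

*Proof.* Independently draw $x_0\sim\rho$, fair signs $\sigma_i$, uniform variables $u_i\in[0,1]$, and fair bits $b_i$. Call step $i$ *open* if
$$u_i<\rho(x_{i-1}+\sigma_iv_i)/\rho(x_{i-1}).$$
Set $x_i=x_{i-1}+\sigma_iv_i$ if the step is open and $b_i=1$, and set $x_i=x_{i-1}$ otherwise. Each transition is the average of a Metropolis transition and the identity, so every $x_i$ has density $\rho$. Step $i$ is therefore open with probability $\operatorname{acc}(\rho,v_i)$.

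Fix $x_0,\sigma,u$ with $\rho(x_0)>0$ such that the expected number of open steps, over the bits alone, is at least $aN$. All resulting trajectories stay in $rK$.

Let $S$ be the set of steps that are open and have $b_i=1$. This set determines the trajectory, and hence which steps are open. A value of $S$ with $k$ open steps has probability exactly $2^{-k}$. Thus the entropy of $S$ is at least $aN$ bits, and $S$ takes at least $2^{aN}$ values.

By comparison of volumes, at most $(1+2/\eta)^d$ points of $rK$ have pairwise distances greater than $\eta r$. Hence two distinct sets $S,S'$ give trajectories with $\|x_N-x_N'\|\le\eta r$. Put $\chi_i=\sigma_i(\mathbf 1_{i\in S}-\mathbf 1_{i\in S'})$. Then $\chi\ne0$ and $\sum_{i\le k}\chi_iv_i=x_k-x_k'\in2rK$ for every $k$. □

### 2.3 PREFIX SUMS

*Proof of Theorem 1.1.* Take $\eta=\varepsilon/(d+1)$ and $N=\lfloor a^{-1}d\log_2(1+2/\eta)\rfloor+1$. By Lemma 2.1, line 2 always finds a loop. At the end of a time step, the pool has fewer than $N$ vectors and the list has at most $d$ entries. The buffer is therefore at most $(d+1)N$.

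Let $w$ be the running sum. Except while a loop is being released,
$$w+\sum_jz_js_j=0,\qquad|z_j|\le1 .$$
Indeed, a new entry has coefficient zero, and moving along a dependence does not change the sum. Releasing entry $j$ transfers the term $z_js_j$ to $w$. Thus $\|w\|\le(d+1)\eta r=\varepsilon r$ between loops. During a loop, $w$ stays within $2r$ of its starting value.

For a known horizon, take $\eta=\varepsilon/T$, define $N$ by the same formula, and release each loop as soon as it is found. There are at most $T$ loops, so again $\|w\|\le\varepsilon r$ between loops. Only the pool is stored. □

## 3 POSTPONED STEPS

### 3.1 HOW LARGE MUST THE BUFFER BE?

A small buffer offers few choices per release. If some choice always succeeds, then a random walk cannot leave the ball too quickly.

*Proof of Theorem 1.2.* Fix a Borel probability measure $\mu$ on $V$. Consider the random walk from the origin with independent steps $\sigma v$, where $v\sim\mu$ and $\sigma$ is an independent fair sign. Let $p_n$ be the probability that it stays in $rK$ for $n$ steps.

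Draw $v_1,\dots,v_{n+B}$ independently from $\mu$. A schedule with buffer $B$ releases at least $n$ of them. Its $k$th release has index at most $k+B$, which leaves at most $B+1$ choices once the earlier indices are known. There are therefore at most $(2B+2)^n$ patterns of indices and signs for the first $n$ releases.

For each fixed pattern, the selected vectors are independent with law $\mu$. Some pattern succeeds on every input, so a union bound gives $1\le(2B+2)^np_n$.

Let $K'=(1+\varepsilon)rK$. Define a self-adjoint operator on $L^2(K')$ by $Af(x)=\mathbb Ef(x+\sigma v)$, extending $f$ by zero. Restricting the starting point to $\varepsilon rK$ gives
$$\operatorname{vol}(K')\,\|A\|^n\ge\langle\mathbf 1,A^n\mathbf 1\rangle\ge\operatorname{vol}(\varepsilon rK)\,p_n .$$
Letting $n\to\infty$, we obtain $\|A\|\ge1/(2B+2)$.

Since $A$ preserves nonnegativity, $\|A\|$ is the supremum of $\langle\psi,A\psi\rangle=\mathbb E_\mu\operatorname{aff}(\psi^2,v)$ over nonnegative unit vectors $\psi$. By (1) and Jensen's inequality,
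$$\sup_\rho\ \mathbb E_{v\sim\mu}\operatorname{acc}(\rho,v)\ge\frac1{8(B+1)^2},$$
where $\rho$ ranges over densities on $K'$.

The expectation is concave in $\rho$. It is affine and weakly continuous in $\mu$, which ranges over a compact convex set. The minimax theorem (Fan, 1953) exchanges $\inf_\mu$ and $\sup_\rho$, and so supplies the required density. The last assertion follows by applying this conclusion and Theorem 1.1 with $\varepsilon/4$. □

Some dependence of the online buffer on the dimension is unavoidable.

**Proposition 3.1.** *For $T\ge d\ge2$, every deterministic online algorithm with buffer at most $d-2$ has $\ell_\infty$ discrepancy at least $\sqrt{T/d-1}$ on some sequence of $T$ Euclidean unit vectors.*

*Proof.* Always present a unit vector orthogonal to the running sum $w$ and to all buffered vectors. Then $w$ and the buffered vectors remain pairwise orthogonal, so each release increases $|w|^2$ by one. At least $T-d$ vectors are released. □

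Thus, for constant $\ell_\infty$ discrepancy and $d^2\le T\le d^{O(1)}$, the buffer $O(d\log T)$ is optimal among deterministic algorithms up to a factor $O(\log d)$.

### 3.2 CHOICE OF TARGET AND EXPLICIT BOUNDS

*Proof of Corollary 1.3.* For the cosine density on $[-r,r]^d$ and $\|v\|_\infty\le2r$, direct integration gives $\operatorname{aff}(\rho,v)=\prod_jc(|v_j|/2r)$, where
$$c(u)=(1-u)\cos\pi u+\frac{\sin\pi u}{\pi}=\pi\int_0^{1-u}s\sin(\pi s)\,ds .$$
Hence $c(u)\ge e^{-Cu^2}$ on $[0,3/4]$, and $c(u)\ge(1-u)^3/C$ on $[0,1]$.

For (a), take $2r=1+\varepsilon/2$. If $|v|\le1$, the numbers $u_j=|v_j|/2r$ satisfy $\sum_ju_j^2\le1$ and $1-u_j\ge\varepsilon/3$. At most one exceeds $3/4$. The affinity is therefore at least $\varepsilon^3/C$, and (1) gives $a\ge\varepsilon^6/C$. Apply Theorem 1.1 with $\varepsilon/2$. For the lower bound, repeat $e_1$ until a vector is released.

For (b), let $r\ge1$. For the cube, the cosine density gives $a\ge\frac12e^{-Cd/r^2}$. For the ball, the uniform density gives $a\ge(1-1/4r^2)^{d/2}\ge e^{-d/r^2}$, because the two translates both contain a ball of radius $\sqrt{r^2-1/4}$. Choosing $r=C(1+\sqrt{d/\log B})$ makes $1/a\le2B^{1/6}$. Theorem 1.1 then uses buffer at most $B$.

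For the lower bound in (b), any density satisfies
$$\min\{\rho(x),\rho(x+v)\}\le\rho(x)\mathbf 1_{|x+v|\le|x|}+\rho(x+v)\mathbf 1_{|x|\le|x+v|}.$$
Take $v$ uniform in $\{\pm1\}^d$ for the cube, and in $\{\pm d^{-1/2}\}^d$ for the ball. If $\rho$ vanishes outside $rK$, Hoeffding's inequality gives
$$\mathbb E_v\operatorname{acc}(\rho,v)\le2\sup_{x\in rK}\Pr\big[\langle x,v\rangle\le-|v|^2/2\big]\le2e^{-d/8r^2}.$$
Theorem 1.2 now forces $r^2\ge d/(8\log(18(B+1)^2))$ for any achievable discrepancy $r$. The first release of a vector of norm one also forces $r\ge1$. □

## 4 EMPTYING THE BUFFER

The final pool need not contain a loop, so emptying it requires a different argument. We first regularize the target. We then construct a walk with real coefficients and round these coefficients in a suitable order.

### 4.1 A REGULAR TARGET

We use three classical facts (Brascamp & Lieb, 1976). Convolution preserves log-concavity. The positive first Dirichlet eigenfunction of a convex body is log-concave. Finally, $\operatorname{Var}f\le\mathbb E(f')^2$ under any density on $\mathbb R$ proportional to $e^{-x^2/2}$ times a log-concave function.

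**Lemma 4.1.** *Under the assumptions of Theorem 1.4, for every $\tau>0$ there is an even density $\rho=e^{-U}$ such that $U$ is smooth and convex, its Hessian $H$ is bounded, and*
$$\rho(49rK)\ge1-\tau,\qquad\mathbb E_\rho[H^2]\preceq I .$$

*Proof.* Let $\psi=\sqrt{\rho_0}$, and let $\omega$ be the uniform density on $B_2$. By (1), $\langle\psi,\psi*\omega\rangle\ge1/2$, so $\|\psi*\omega\|_{L^2}\ge1/2$.

Each one-dimensional marginal of $\omega$ is unimodal with maximum at most $\sqrt d$. Integration by parts gives $|\xi|\,|\widehat\omega(\xi)|\le2\sqrt d$ for its characteristic function. By Plancherel, $\|\nabla(\psi*\omega)\|_{L^2}\le2\sqrt d$.

Positive acceptance implies $B_2\subseteq2rK$, so $\psi*\omega$ vanishes outside $3rK$. The first Dirichlet eigenvalue of $-\Delta$ on $3rK$ is therefore at most $16d$. On $24rK$ it is at most $d/4$.

Let $\varphi$ be the normalized first eigenfunction on $24rK$. The density $\varphi^2$ is log-concave, is invariant under the orthogonal symmetries of $K$, and has $\operatorname{tr}\mathcal I(\varphi^2)\le d$. By irreducibility, every symmetric matrix commuting with these symmetries is scalar. Hence $\mathcal I(\varphi^2)\preceq I$.

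Put $\rho_1=\varphi^2*\mathcal N(0,sI)$ and $\rho=\rho_1*\rho_1=e^{-U}$. For small $s>0$, we have $\rho(49rK)\ge1-\tau$. The function $U$ is convex. Its derivatives of each order at least two are bounded, because $\rho$ is a Gaussian convolution of a compactly supported density.

Let $X,Y$ be independent with density $\rho_1$. Since $\Delta\rho=\sum_j\partial_j\rho_1*\partial_j\rho_1$,
$$\frac{\Delta\rho}{\rho}(X+Y)=\mathbb E\big[\langle\nabla\log\rho_1(X),\nabla\log\rho_1(Y)\rangle\mid X+Y\big].$$
Jensen's inequality and independence give $\mathbb E_\rho(\Delta\rho/\rho)^2\le\operatorname{tr}(\mathcal I(\rho_1)^2)\le d$. On the other hand, two integrations by parts give Bochner's identity
$$\mathbb E_\rho(\Delta\rho/\rho)^2=\mathbb E_\rho(\Delta U-|\nabla U|^2)^2=\mathbb E_\rho\operatorname{tr}(H^2)+\mathbb E_\rho\langle\nabla U,H\nabla U\rangle .$$
The last term is nonnegative. Thus $\mathbb E_\rho[H^2]$ has trace at most $d$, and it is scalar by symmetry. □

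### 4.2 A POSTERIOR WALK

The logistic rule of Anonymous (2026) samples a hidden binary displacement from its posterior distribution. We sample a hidden Gaussian displacement, as in the proximal sampler of Lee et al. (2021).

Fix $\rho$ from Lemma 4.1 and $v_1,\dots,v_n\in B_2$. For $c\in\mathbb R^n$, define
$$D_t:=\mathbb E_\rho[Hv_tv_t^\top H],\qquad h_t(c):=\sum_{i\le t}c_iv_i,\qquad Q(c):=\sum_{t=1}^nh_t(c)^\top D_th_t(c).\tag3$$
The matrix $D_t$ depends only on $v_t$ and $\rho$, and $\operatorname{tr}D_t\le1$.

**Lemma 4.2.** *There is an integrable random vector $\xi\in\mathbb R^n$ with an even density $p$ such that*
$$\Pr[h_t(\xi)\in98rK\text{ for all }t]\ge1-(n+1)\tau,$$
*and $1-\operatorname{acc}(p,c)\le\frac12\sqrt{|c|^2+Q(c)}$ for every $c\in\mathbb R^n$.*

*Proof.* Let $\phi$ be the standard normal density, and start from $x_0\sim\rho$. At step $t$, draw $g_t\sim\phi$ and put $y_t=x_{t-1}+g_tv_t$. Then draw $\zeta_t$ with density
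$$\frac{\phi(\zeta)\rho(y_t+\zeta v_t)}{Z_t(y_t)},\qquad Z_t(y):=\int\phi(\zeta)\rho(y+\zeta v_t)\,d\zeta,$$
and put $x_t=y_t+\zeta_tv_t$.

If $x_{t-1}\sim\rho$, then $y_t$ has density $Z_t$. It follows that $x_t\sim\rho$ and $\zeta_t\sim\phi$. Set $\xi_t=g_t+\zeta_t$, so that $h_t(\xi)=x_t-x_0$. A union bound proves the first claim, and the evenness of $\rho$ gives that of $p$.

The joint density of $(x_0,g,\zeta)$ is $\rho(x_0)\prod_t\phi(g_t)\phi(\zeta_t)\rho(x_t)/Z_t(y_t)$. Translating $g$ by $c$ translates $\xi$ by $c$, and translates both $x_t$ and $y_t$ by $h_t(c)$. The logarithmic derivative of the joint density in this direction is
$$-\sum_tc_tg_t-\sum_t\big\langle h_t(c),\nabla U(x_t)-\mathbb E[\nabla U(x_t)\mid y_t]\big\rangle .$$
In the order of sampling, these $2n$ terms are martingale differences. The variance inequality, applied to $\zeta_t$ given $y_t$, bounds the second moment of the $t$th inner product by
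$$\mathbb E\langle h_t(c),H(x_t)v_t\rangle^2=h_t(c)^\top D_th_t(c).$$
Now apply (2) to the joint density. Passing to $\xi$ cannot increase total variation distance. □

### 4.3 ORDER AND SIGNS

We choose an order in which a change to any one coefficient can be offset cheaply by the later coefficients.

**Lemma 4.3.** *There is an absolute $\delta_0\in(0,1]$ with the following property. Let $0<\delta\le\delta_0$, $|v_i|\le1$, $D_i\succeq0$ and $\operatorname{tr}D_i\le1$. The pairs $(v_i,D_i)$ can be ordered so that, with $Q$ as in (3), there are vectors $u_k\in e_k+\operatorname{span}\{e_{k+1},\dots,e_n\}$ satisfying*
$$|u_k-e_k|^2+\delta^2Q(u_k)\le7\delta\qquad(1\le k\le n).$$

The next statement adapts Lemma 1.4 of Karingula & Lovett (2026). Hollom (2026) also allows online errors in that argument. We credit the use of a linear predictor in prefix signing to OpenAI (2026).

**Lemma 4.4.** *Let $P$ be a density on $\mathbb R^m$ with mean zero that vanishes outside a convex set $L$. Suppose $\operatorname{acc}(P,6w_k)\ge5/6$ for $1\le k\le n$. For any functions $f_k:\mathbb R^{k-1}\to[-\frac12,\frac12]$, there are numbers $y_k\in f_k(y_1,\dots,y_{k-1})+\{-1,1\}$ such that $\sum_ky_kw_k\in L$.*

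Both proofs are given in Appendix A.

*Proof of Theorem 1.4.* Run Algorithm 1 with $\varepsilon=1$. Its discrepancy is at most $3r$, and the running sum lies in $rK$ when the input ends. It suffices to order and sign the remaining vectors $v_1,\dots,v_n$ with all prefix sums in $CrK$. Once existence is proved, a finite search finds the order and signs.

Choose an absolute $\delta\le\delta_0$ with $6\pi\sqrt{7\delta}\le1/18$. Put $R=54\sqrt{1+7/\delta}$ and $\tau=1/(36(n+1))$. Take $\rho$ from Lemma 4.1 and order the vectors by Lemma 4.3. Then $|u_k|^2+Q(u_k)\le1+7/\delta$.

Take $\xi$ from Lemma 4.2 for this order. Let $P_1$ be the density of $R\xi$ conditioned to lie in the symmetric convex set
$$L_1:=\{c:h_t(c)\in98RrK\text{ for all }t\}.$$
It has mean zero, and
$$1-\operatorname{acc}(P_1,6u_k)\le\frac3R\sqrt{1+7/\delta}+2(n+1)\tau=\frac19 .$$
Let $P_2$ be the cosine density on $L_2:=[-\frac12,\frac12]^n$. By (2),
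$$1-\operatorname{acc}(P_2,6(u_k-e_k))\le6\pi\sqrt{7\delta}\le\frac1{18}.$$
Lemma 4.4 therefore applies to $P_1\otimes P_2$, the set $L_1\times L_2$, and the vectors $w_k=(u_k,u_k-e_k)$.

Write $m_k=\sum_{j<k}y_j(u_j)_k$, and let $f_k$ be $-m_k$ clipped to $[-\frac12,\frac12]$. The lemma gives $y$ such that
$$\sigma:=\sum_ky_ku_k\in L_1,\qquad(m_1,\dots,m_n)=\sum_ky_k(u_k-e_k)\in L_2 .$$
The second inclusion shows that no clipping occurs. Hence $\sigma_k=y_k+m_k\in\{-1,1\}$ for every $k$. The first inclusion is the required prefix bound. □

Symmetry was used only in Lemma 4.1, to pass from traces to matrix inequalities. We have not been able to remove it.

**Conjecture 4.5.** *Theorem 1.4 holds for every norm.*

## 5 CONCLUSION

The acceptance probability of a Metropolis walk measures how much postponement online balancing requires. Frequent acceptance produces loops, and loops give a deterministic algorithm whose buffer and discrepancy do not grow with time. In the other direction, buffered schedules produce a Metropolis target. For Euclidean inputs and norms with enough symmetries, every postponed vector can be signed at the end.

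Our bounds control the number of waiting vectors, but not the delay of an individual vector. Besides Conjecture 4.5, two questions remain. Does a buffer of size $O(d)$ suffice for constant $\ell_\infty$ discrepancy over an infinite horizon? Can a polynomial buffer and constant discrepancy be achieved in polynomial time?

## A PROOFS OF SECTION 4

### A.1 ORDERING SMALL PIECES

To prove Lemma 4.3, we split each pair into many equal pieces and order the pieces greedily. We then repeatedly halve the number of pieces.

A *chain* is a sequence $P_0=I,P_1,\dots,P_m$ of positive definite matrices in which step $j$ has a matrix $M_j\succeq0$ and one of two types:

- A *direct* step has $P_j=P_{j-1}+M_j$. Its size is $\operatorname{tr}(M_jP_{j-1}^{-1})$.
- An *inverse* step has $P_j^{-1}=P_{j-1}^{-1}+M_j$. Its size is $\operatorname{tr}(M_jP_{j-1})$.

Inverting all the $P_j$ exchanges the types and preserves the sizes.

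A *path* $x_0,\dots,x_t$ has $x_j=x_{j-1}$ at direct steps. At inverse steps it has $x_j=x_{j-1}+M_j\psi_j$, with $\psi_j\in\operatorname{range}M_j$. Its energy is
$$\mathcal E:=|x_0|^2+\sum_{j\le t\text{ direct}}x_j^\top M_jx_j+\sum_{j\le t\text{ inverse}}\psi_j^\top M_j\psi_j .$$
The identity $\min_{y+M\psi=x}(y^\top Py+\psi^\top M\psi)=x^\top(P^{-1}+M)^{-1}x$ and induction give
$$x^\top P_tx=\min\{\mathcal E:x_t=x\}.\tag4$$

Put $F_i=\delta D_i$ and $G_i=\delta v_iv_i^\top$, and define
$$g_i(P):=\operatorname{tr}(F_iP^{-1})+\oper, $$

that is, in full,
$$g_i(P):=\operatorname{tr}(F_iP^{-1})+\operatorname{tr}(G_iP).$$
Note that $g_i(I)\le2\delta$. A *word of level $k$* contains each letter $i\in\{1,\dots,n\}$ exactly $2^k$ times. It defines a chain in which an occurrence of $i$ contributes a direct step $2^{-k}F_i$, followed by an inverse step $2^{-k}G_i$. Its *load* is the largest value of $g_i(P)$ over all letters $i$ and all matrices $P$ immediately preceding an occurrence of $i$.

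**Lemma A.1.** *For all sufficiently large $k$, some word of level $k$ has load at most $3\delta$.*

*Proof.* Write $\eta=2^{-k}$. Appending $i$ changes $P$ by $\eta(F_i-PG_iP)+O(\eta^2)$. Consequently, it changes $g_j$ by $-\eta\operatorname{tr}(E_iE_j)+O(\eta^2)$, where
$$E_i:=P^{1/2}G_iP^{1/2}-P^{-1/2}F_iP^{-1/2}.$$
Both $P$ and $P^{-1}$ remain at most $(1+n\delta)I$, so the implied constants are independent of $k$.

Let $S$ be the set of letters used fewer than $2^k$ times so far. Put $\lambda=\delta^{-1}\log(n+1)$ and $q_j=\exp(\lambda(g_j(P)-2\delta))$. The potential $\sum_{j\in S}q_j$ is initially at most $n$. Since
$$\sum_{i,j\in S}q_iq_j\operatorname{tr}(E_iE_j)=\operatorname{tr}\Big[\Big(\sum_{i\in S}q_iE_i\Big)^2\Big]\ge0,$$
appending some $i\in S$ increases the potential by at most $O(\eta^2)$. Removing a finished letter from $S$ only decreases it.

There are $n/\eta$ steps. For large $k$, the potential therefore never exceeds $n+1$. This gives $g_j(P)\le3\delta$ for all $j\in S$ at all times. □

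### A.2 HALVING THE NUMBER OF PIECES

We use the following extension of the theorem of Marcus et al. (2015). Iterating such a result with summable errors follows Nitzan et al. (2016).

**Theorem A.2** (Bownik, 2024, Theorem 1.5). *Let $Z_j\succeq0$ satisfy $\sum_jZ_j\preceq I$ and $\operatorname{tr}Z_j\le\alpha$. For any partition of the indices into pairs, there are signs $\sigma_j$, opposite within each pair, with $\|\sum_j\sigma_jZ_j\|_{\rm op}\le4\sqrt\alpha+2\alpha$.*

The next lemma converts one such operator bound into a bound at every time.

**Lemma A.3.** *Consider a chain whose steps have size at most $\kappa$, where $0<\kappa\le1/16$. There are matrices $X_j\succeq0$, indexed by its direct steps, with $\sum_jX_j\preceq I$ and $\operatorname{tr}X_j\le2\kappa$, such that the following holds. If signs satisfy $\|\sum_j\sigma_jX_j\|_{\rm op}\le\gamma$, then every path of every length $t$ satisfies*
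$$\Big|\sum_{j\le t\text{ direct}}\sigma_jx_j^\top M_jx_j\Big|\le(2\gamma\kappa^{-1/4}+\kappa^{1/4})\,\mathcal E .$$

*Proof.* Enlarge the space of full-length paths by allowing $x_j=x_{j-1}+P_j^{-1}M_j\psi_j$ at direct steps, with $\psi_j\in\operatorname{range}M_j$. Write $o_j=x_{j-1}^\top M_jx_{j-1}$ at these steps. Give this finite-dimensional space the squared Hilbert norm
$$\mathcal N:=|x_0|^2+\sum_{j\text{ direct}}o_j+\sum_j\psi_j^\top M_j\psi_j .$$

Put $W_j=x_j^\top P_jx_j$. At an inverse step, $W_j\le W_{j-1}+\psi_j^\top M_j\psi_j$. At a direct step, $M_jP_j^{-1}M_j\preceq\kappa M_j$, so
$$W_j\le W_{j-1}+o_j+2x_{j-1}^\top M_j\psi_j+\kappa\,\psi_j^\top M_j\psi_j .\tag5$$
Summing gives $W_j\le2\mathcal N$ for all $j$.

Let $X_j$ represent the quadratic form $o_j$ on this Hilbert space. Then $\sum_jX_j\preceq I$. The evaluation map to $P_{j-1}^{1/2}x_{j-1}$ has squared norm at most $2$, so
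$$\operatorname{tr}X_j\le2\operatorname{tr}(M_jP_{j-1}^{-1})\le2\kappa .$$

Now take an ordinary path of length $t$, and put $\Lambda=\kappa^{-1/4}\ge2$. Extend it after time $t$ by choosing $\psi_j=0$ at inverse steps and $M_j\psi_j=-\Lambda M_jx_{j-1}$ at direct steps. Since $1+\kappa\Lambda^2\le\Lambda$, inequality (5) gives $W_j\le W_{j-1}-\Lambda o_j$ at the latter steps. By (4), $W_t\le\mathcal E$. Hence
$$\sum_{j>t}o_j\le\mathcal E/\Lambda,\qquad\mathcal N=\mathcal E+(1+\Lambda^2)\sum_{j>t}o_j\le2\Lambda\mathcal E .$$
The full signed sum $\sum_j\sigma_jo_j$ is at most $\gamma\mathcal N$ in absolute value. Removing the terms after time $t$ changes it by at most $\mathcal E/\Lambda$. □

**Lemma A.4.** *Let $\delta$ be sufficiently small, $k\ge1$, and $\kappa=12\delta2^{-k}$. If a word of level $k$ has load $\ell\le6\delta$, then some word of level $k-1$ has load at most $\ell\exp(84\kappa^{1/4})$.*

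*Proof.* The direct steps have size at most $2^{-k}\ell$. The inverse steps have size at most $(1+2^{-k}\ell)2^{-k}\ell\le\kappa$.

Apply Lemma A.3 to the chain and to its inverse. To each occurrence of a letter, assign the direct sum of its two resulting matrices. These direct sums have trace at most $4\kappa$, and their sum is at most $I$. Pair equal letters and apply Theorem A.2, obtaining signs with $\gamma\le10\sqrt\kappa$. For both chains, the factor in Lemma A.3 is then at most $\theta:=21\kappa^{1/4}$. We take $\delta$ small enough that $\theta\le1/4$.

First multiply the matrix of each inverse step by $1+\sigma$, where $\sigma$ is the sign of its occurrence. Call the resulting chain $P'$. The chains $P^{-1}$ and $(P')^{-1}$ have the same paths, and their energies differ by a relative error of at most $\theta$. By (4),
$$(1-\theta)P_t^{-1}\preceq(P_t')^{-1}\preceq(1+\theta)P_t^{-1}.$$

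Next reweight the direct steps in the same way, obtaining $P''$. The chains $P'$ and $P''$ have the same paths. Each is also a path of $P$, with $\mathcal E\le2\mathcal E'$, because every weight is $0$ or $2$. Thus $|\mathcal E''-\mathcal E'|\le\theta\mathcal E\le2\theta\mathcal E'$, and
$$(1-2\theta)P_t'\preceq P_t''\preceq(1+2\theta)P_t' .$$

Together these bounds give $e^{-4\theta}P_t\preceq P_t''\preceq e^{4\theta}P_t$ for all $t$. After its zero steps are deleted, $P''$ is the chain of the level-$(k-1)$ word formed by the occurrences with sign $+1$. Its load is at most $e^{4\theta}\ell$. □

*Proof of Lemma 4.3.* Choose $\delta_0$ so that $84\sum_{k\ge1}(12\delta_02^{-k})^{1/4}\le\log2$. Start from Lemma A.1 and apply Lemma A.4 repeatedly. The load never exceeds $6\delta$, and we reach a word of level zero. Relabel the pairs so that this word reads $n,n-1,\dots,1$.

Let $P$ be the matrix immediately preceding letter $k$. The load bound gives $v_k^\top Pv_k\le6$. Reading a path backward, (4) becomes
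$$v_k^\top Pv_k=\min_c\Big\{|h_n(c)|^2+\sum_{t>k}\big(\delta^{-1}c_t^2+\delta\,h_t(c)^\top D_th_t(c)\big)\Big\},$$
where $c$ ranges over $e_k+\operatorname{span}\{e_{k+1},\dots,e_n\}$. Let $u_k$ be a minimizer. Multiply by $\delta$ and add the term $\delta^2v_k^\top D_kv_k\le\delta$ to obtain the claim. □

### A.3 ROUNDING WITH A PREDICTOR

*Proof of Lemma 4.4.* We follow the splitting argument of Karingula & Lovett (2026). We prove a stronger statement by induction on $n$. Allow $P$ to be a density on $\mathbb R^m\times\{0,1\}^l$ with any finite mean $\mu$, and let translations act on the first factor. We claim that the $y_k$ can be chosen so that
$$\mu+\sum_ky_kw_k\in\operatorname{conv}\{P>0\}.$$
For $n=0$, this holds because a mean lies in the convex hull of every set of full measure.

For the inductive step, add one binary coordinate and set
$$P'(x,0)=\tfrac12\max_\pm P(x\pm3w_n),\qquad P'(x,1)=\tfrac12\min_\pm P(x\pm3w_n).$$
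This is a probability density with mean $(\mu,\beta)$, where $\beta=\frac12\operatorname{acc}(P,6w_n)\ge5/12$. Sorting two numbers does not increase $\ell_1$ distances between pairs. Hence $\operatorname{acc}(P',6w_k)\ge5/6$ for $k<n$.

By induction, there are admissible $y_1,\dots,y_{n-1}$ such that $(\mu+\sum_{k<n}y_kw_k,\beta)$ is a convex combination of points where $P'>0$. In this combination, the points with last coordinate $1$ have total weight $\beta$. Each of them can be moved into $\{P>0\}$ by either of $\pm3w_n$. Each remaining point can be moved there by at least one of these two vectors.

It follows that
$$\mu+\sum_{k<n}y_kw_k+yw_n\in\operatorname{conv}\{P>0\}\quad\text{for all }y\in J:=[b-3\beta,b+3\beta],$$
for some $b$ with $|b|\le3(1-\beta)$.

The interval $J$ has length greater than $2$. It meets $[-\frac12,\frac12]$, because $3(1-2\beta)\le1/2$. Writing $f=f_n(y_1,\dots,y_{n-1})$, we see that $J$ meets $[f-1,f+1]$ and is longer than it. It therefore contains one of the two endpoints, which we take as $y_n$. □
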